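# Iterated Mean Embeddings under Overlap: A Complete Classification for Two Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-door and front-door effects can be estimated by composing regressions, with no density estimation. We ask which other causal effects can be estimated in this way. We consider a single treatment and assume overlap, meaning that the joint density of the observed variables is bounded above and away from zero. A *mean embedding scheme* is any composition of observational conditional expectations that is fixed in advance.

We first show that alternating forward and backward regressions recovers effects for which no finite scheme is exact. The number of regressions is polylogarithmic in the inverse error and does not depend on the dimensions of the variables. We then give a graphical obstruction under which every scheme, however long, has a fixed bias, even for densities arbitrarily close to uniform.

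The two results match on all graphs with at most two hidden confounders and any number of observed variables. There a single integer, read off the graph, decides whether the effect is unidentifiable, identifiable but not approximable by schemes, approximable but not exactly, or given by a finite scheme. They also match for any number of confounders under a connectivity condition. For the napkin graph, the impossibility extends to arbitrary adaptive use of approximate regressions.

## 1 Introduction

Causal effects are often identified by formulas that contain conditional densities, which are hard to estimate when the variables are images or text. For back-door and front-door adjustment (Pearl, 1995), this difficulty can be avoided. Singh et al. (2020) write both effects as compositions of conditional expectations, and estimate each by regression onto kernel features. Xu and Gretton (2022) learn the features with neural networks. Their error bound is a sum of regression errors, and no density or propensity score is fitted.

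It is natural to ask how far this approach extends. The graphs of Xu and Gretton have one hidden confounder, and the first difficulty appears with two. The standard example is the *napkin graph* (Pearl and Mackenzie, 2018),

$$C\to M\to A\to Y,\qquad C\leftrightarrow A,\qquad C\leftrightarrow Y, \tag{1}$$

where each bidirected edge is a hidden confounder. For any value $m$,

$$\mathbb E[Y^{(a)}]=\frac{\int \mathbb E[Y\mid c,m,a]\;p(a\mid c,m)\,p(c)\,dc}{\int p(a\mid c,m)\,p(c)\,dc}. \tag{2}$$

This formula weights by a treatment density. That alone does not show that densities are needed, since a different construction might avoid them.

We show that the answer depends on a feature of the graph that (2) does not reveal. In (1), regression cannot recover the effect from polynomially many queries of polynomial accuracy. If $M$ consists of two successive steps $M_1\to M_2$, the formula is unchanged. Yet the effect is now the limit of a simple iteration of two regressions, and the convergence is geometric.

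These two cases are instances of a general classification. Consider a graph with two hidden confounders in which the treatment is linked to one of its children through an upstream variable affected by both. Let the *gap* be the longest run of unconfounded variables on a directed path from such a variable to the treatment, minimized over paths. Under overlap we obtain the following.

| Gap | Identifiable | Limit of schemes | Finite exact scheme |
|---|---|---|---|
| $0$ | no | no | no |
| $1$ | yes | no | no |
| $2,3,\dots$ | yes | yes | no |
| $\infty$ (no such link) | yes | yes | yes |

The algorithm and the obstruction behind this table apply to graphs with any number of confounders. In that generality they give a sufficient condition and a necessary condition, which we prove to coincide under a connectivity assumption. We do not classify the remaining graphs.

Section 2 defines schemes and the graphical conditions, and Section 3 presents the algorithm. Section 4 states the results, and Section 5 discusses related work. The proofs are in Appendix A.

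## 2 Problem Setting

**Causal model.** Let $G$ be a directed acyclic graph on $n$ observed variables $V$ and some independent hidden roots. Each hidden root has at least two children and is called a *hidden confounder*. We write $u\leftrightarrow v$ if $u$ and $v$ have a common hidden parent. A vertex is *confounded* if it has a hidden parent. A *district* of an induced subgraph $G[S]$ is a connected component under $\leftrightarrow$.

Parents $\mathrm{pa}(\cdot)$ and ancestors $\mathrm{An}(\cdot)$ refer to observed variables, and each vertex is its own ancestor. The treatment $A$ and the outcome $Y$ are distinct vertices, each of arbitrary dimension. We assume $V=\mathrm{An}(Y)$. Other variables would not be used by our algorithm, and can be made constant in our lower bounds.

Each $v\in V$ takes values in a probability space $(\mathcal X_v,\nu_v)$. A *model* specifies laws for the hidden confounders and, for each $v$, a bounded density $p_v$ given its observed and hidden parents. For a function $f$ with $|f|\le1$, the target is

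$$\theta(a)=\mathbb E\big[f(Y^{(a)})\big].$$

**Overlap.** A model has *$\kappa$-overlap* if the density $p$ of $V$ with respect to $\bigotimes_v\nu_v$ satisfies $\kappa^{-1}\le p\le\kappa$ everywhere. Conditional laws are defined by ratios of densities, so their densities lie in $[\kappa^{-2},\kappa^2]$.

**Mean embedding schemes.** A composition of conditional expectations is most easily described by the random experiment that it averages over. A *register* holds a value of one observed variable.

**Definition 1.** A *scheme* $\Pi$ starts from one register containing $a$ and executes a finite list of instructions. An instruction names a set $T\subseteq V$ and an existing register for each $v\in T$. It draws $V\setminus T$ from the observational conditional law given these values, and stores the result in new registers. Finally the scheme names a $Y$-register. Its value $\theta_\Pi(a)$ is the expectation of $f$ at that register. The list is fixed in advance, or chosen at random independently of the model.

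Registers may be reused or ignored, and $T$ is arbitrary. In particular, a cause may be regressed on its effects. Back-door adjustment draws $X$, and then $Y$ given $(a,X)$. Front-door adjustment draws $A'$, then $M$ given $a$, and then $Y$ given $(A',M)$. No sampling is needed in the estimator: read backwards, a scheme is a sequence of regressions, as explained in Section 3.

**Definition 2.** The effect is *embeddable* if, for all $\kappa>1$ and $\varepsilon>0$, some scheme satisfies $|\theta_\Pi(a)-\theta(a)|\le\varepsilon$ for all models with $\kappa$-overlap, all $a$ and all $f$. It is *finitely embeddable* if a single nonrandom scheme has zero error on all models with overlap.

The scheme may depend on the graph, but not on the state spaces.

**Graphical conditions.** Let $D$ be the set of vertices with a directed path to $Y$ that avoids $A$, and let $H=V\setminus D$. Then $A\in H\subseteq\mathrm{An}(A)$. The children of $A$ lie in $D$, and the children of every other vertex of $H$ lie in $H$.

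Call a directed edge *free* if both of its ends are unconfounded. The *core* $B$ consists of the vertices of $H$ that have a directed path to $A$ with no free edge, including $A$ itself. The vertices of $H\setminus B$ are *screened*.

**Condition (C).** No bidirected path in $G[B\cup D]$ joins $A$ to a child of $A$.

With $G$ in place of $G[B\cup D]$, this is the condition of Tian and Pearl (2002), which covers back-door and front-door adjustment. Condition (C) is weaker because it ignores the screened variables.

**Definition 3.** An *obstruction* is a set $K\subseteq H$ containing $A$ such that:

1. $K$ is connected by bidirected edges;
2. every vertex of $K\setminus\{A\}$ has a child or a grandchild in $K$;
3. some bidirected path joins a vertex of $K$ to a child of $A$, and all its other vertices lie in $D$.

In the napkin graph, $\{C,A\}$ is an obstruction.

## 3 Algorithms

**Two mediators.** Consider first

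$$C\to M_1\to M_2\to A\to Y,\qquad C\leftrightarrow A,\qquad C\leftrightarrow Y,$$

and fix a value $m_2$. By (2), $\theta(a)$ is the mean of

$$u_0(c)=\mathbb E[f(Y)\mid C=c,M_2=m_2,A=a]$$

under the law proportional to $p(c)\,p(a\mid c,m_2)$. Extend this law by $p(m_1\mid c)$. The resulting joint law of $(C,M_1)$ is not observational, but both of its conditionals are: they equal $p(m_1\mid c)$ and $p(c\mid m_1,m_2,a)$. We can therefore alternate two regressions,

$$\begin{aligned}v_t(m_1)&=\mathbb E[u_t(C)\mid M_1=m_1,M_2=m_2,A=a],\\ u_{t+1}(c)&=\mathbb E[v_t(M_1)\mid C=c].\end{aligned}$$

This applies the transition operator of a Gibbs sampler to $u_0$. Its transition density is at least $\kappa^{-2}$, so

$$\sup_c|u_t(c)-\theta(a)|\le2(1-\kappa^{-2})^t.$$

The functions $u_t$ flatten to a constant, and that constant is the causal effect.

**General graphs.** Assume (C). If no bidirected path in $G$ joins $A$ to a child of $A$, set $E=F=\emptyset$. Otherwise $A$ is confounded. In that case let $E$ be the set of screened vertices, and let $F$ be the set of unconfounded vertices of the core.

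Put $Z=V\setminus(E\cup F)$, and let $K_A$ be the district of $A$ in $G[Z]$. Fix a topological order that lists $\mathrm{An}(A)$ first, and write $E=\{e_1<\dots<e_k\}$. The scheme $\Pi_t$ keeps one current value for each vertex, together with the register $a$.

1. Draw $F$ from its marginal law and keep it fixed. Draw the other vertices of $\mathrm{An}(A)$ in order, each given its predecessors. Denote the drawn treatment by $a'$.
2. For each remaining vertex $v$ in order, let $O$ be its set of predecessors. Give $A$ the value $a'$ if $v\in K_A$, and the value $a$ otherwise. Run $\mathrm{Refresh}(1)$, and then draw $v$ given $O$.

The routine $\mathrm{Refresh}(j)$ does nothing if $j>k$. Otherwise it acts as follows.

- If $e_j$ is unconfounded, it draws $e_j$ given $\mathrm{pa}(e_j)$ and runs $\mathrm{Refresh}(j+1)$.
- If $e_j$ is confounded, it repeats the following $t$ times: run $\mathrm{Refresh}(j+1)$, then draw $e_j$ given $O\setminus\{e_j\}$. It then runs $\mathrm{Refresh}(j+1)$ once more.

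**Implementation by regression.** Let a nonrandom scheme have $J$ instructions. A register is *live* if it will be used later. Let $\mathsf K_j$ be the operator that integrates out the registers created by instruction $j$. Then $\theta_\Pi=\mathsf K_1\cdots\mathsf K_Jf$.

We set $\hat f_J=f$ and fit $\hat f_{j-1}\approx\mathsf K_j\hat f_j$ by least squares, as a function of the live registers. The estimator is $\hat\theta=\hat f_0$.

Suppose that $\hat f_j$ is linear in a tensor product of features of the registers. Then $\mathsf K_j\hat f_j$ requires only the conditional mean of the features of the new registers. This is the second-stage regression of Xu and Gretton (2022), so their neural mean embedding can be used for each step.

## 4 Theoretical Analysis

**Consistency.** The first result holds for any number of hidden confounders.

**Theorem 1.** *Suppose (C) holds, and let $s$ be the number of confounded vertices in $E$. For every model with $\kappa$-overlap and every $a$, the output of $\Pi_t$ is within total variation distance*

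$$n\,s\,(t+1)^s(1-\kappa^{-2})^t$$

*of the law of $Y^{(a)}$. Hence the effect is embeddable, with $O(\log^s(1/\varepsilon))$ instructions and at most $n+1$ live registers. The constant depends only on $G$ and $\kappa$. If $s=0$, the scheme is exact.*

Regression errors accumulate additively.

**Proposition 2.** *Assume $\kappa$-overlap, and let a nonrandom scheme have at most $m$ live registers at any time. Suppose that $\|\hat f_{j-1}-\mathsf K_j\hat f_j\|_{L^2}\le\varepsilon_j$ under the product of the reference measures of the live registers. Then*

$$\int|\hat\theta(a)-\theta_\Pi(a)|\,d\nu_A(a)\le\kappa^m\sum_{j=1}^J\varepsilon_j .$$

Under overlap, these $L^2$ norms are equivalent, up to powers of $\kappa$, to prediction errors under the data distribution, with the registers not involved in the instruction taken from independent observations. Thus, under (C), regressions of accuracy $\varepsilon$ give an estimator with integrated error $O(\varepsilon\log^s(1/\varepsilon))$. The dimensions of the variables enter only through the accuracy of the regressions.

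**Impossibility.** The next result also holds for any number of hidden confounders. Its constant does not depend on the length of the scheme.

**Theorem 3.** *Suppose $G$ has an obstruction, and let $\kappa>1$. There is $c>0$ such that the following hold.*

*(a) There are two models with $\kappa$-overlap on a common finite state space, a value $a$ and a function $f$, such that every scheme has $|\theta_\Pi(a)-\theta(a)|\ge c$ on one of the two.*

*(b) For all large $N$, there is a family of models with $\kappa$-overlap, whose variables take $O(N)$ values, with the following property. Any algorithm that adaptively makes at most $c\sqrt N$ exact draws from observational conditional laws has, on one of these models, an output law at total variation distance at least $c$ from that of $Y^{(a)}$.*

Part (b) shows that adaptivity does not help to generate counterfactual outcomes. The number of draws must be exponential in the number of bits per variable.

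**Classification.** Suppose $G$ has at most two hidden confounders. If $A$ shares a hidden parent with one of its children, set $g=0$. Otherwise call $i$ a *bridge* if $A\leftrightarrow i\leftrightarrow c$ for some child $c$ of $A$, and define $g$ as follows.

- If there is no bridge, $g=\infty$.
- If some bridge lies in $D$, $g=0$.
- Otherwise $g$ is the minimum, over directed paths from a bridge to $A$, of the largest number of consecutive unconfounded vertices on the path.

**Theorem 4.** *(a) Suppose that the confounded vertices of the core lie in one district of $G[B]$, or that $G$ has at most two hidden confounders. Then the following are equivalent: the effect is embeddable; (C) holds; there is no obstruction.*

*(b) Suppose $G$ has at most two hidden confounders. The effect is identifiable if and only if $g\ge1$. It is embeddable if and only if $g\ge2$. It is finitely embeddable if and only if $g=\infty$.*

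Condition (C) and the cases in (b) can be checked by graph search in polynomial time.

**Adaptive regressions.** An analyst could inspect earlier fits, transform them nonlinearly, and choose new features accordingly. We model this by a *regression oracle* with tolerance $\tau$. Given $T\subseteq V$ and a function $\phi$ of $V$ with $|\phi|\le1$, the oracle returns a function that is within $\tau$ of $\mathbb E[\phi(V)\mid V_T=\cdot\,]$ at every point. In the napkin graph, this freedom does not help.

**Theorem 5.** *For every $\kappa>1$ there is $c>0$ such that the following holds for all large $N$. There is a family of models on the graph (1), with $\kappa$-overlap, $Y\in\{\pm1\}$ and at most $4N$ values per variable. Consider any randomized adaptive procedure that makes at most $e^{\sqrt N}$ queries with tolerance $N^{-1/5}$. For some model in the family and some valid oracle, it estimates $\mathbb E[Y^{(a)}]$ with error at least $c$, with probability at least $1/3$.*

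With two mediators, by contrast, the iteration of Section 3 reaches error $\varepsilon$ using $O(\log(1/\varepsilon))$ queries of tolerance of order $\varepsilon/\log(1/\varepsilon)$, for every $N$.

## 5 Related Work

Identification with hidden variables is settled by Tian and Pearl (2002) and Shpitser and Pearl (2006), whose formulas may contain ratios of integrals of densities. We use their factorization and their criterion for non-identifiability. Complete criteria are also known for the validity of particular formulas, including sequential adjustment (Jung, Park and Lee, 2024) and the napkin formula (arXiv:2612.42691). Our lower bounds concern all compositions of conditional expectations, and their limits.

Estimation by nested regression goes back to the iterated form of the g-formula (Bang and Robins, 2005). Singh et al. (2020) and Xu and Gretton (2022) develop it with kernel and neural features. Guo and Nabi (2024) use sequential regressions under the Tian–Pearl condition. Jung, Tian and Bareinboim (2024) give scalable estimators for a broad class of sum-product functionals. These works use finitely many regressions. Theorems 1 and 4 show that iteration strictly enlarges the class of effects that compositions of regressions can recover.

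Existing estimators beyond the Tian–Pearl condition use further ingredients. Bhattacharya et al. (2022) weight by ratios of conditional densities. Guo et al. (2025) study the napkin graph through the ratio (2), using a model for the treatment. Rahman et al. (2024) sample from any identifiable effect by training new generative models on simulated interventional data. These operations lie outside our framework, so the methods do not conflict with Theorems 3 and 5.

Our algorithm uses Gibbs sampling (Geman and Geman, 1984), and its regression form resembles alternating conditional expectations (Breiman and Friedman, 1985). The lower bounds use four familiar ideas:

- parity constructions for hidden variables (Shpitser and Pearl, 2006; Evans, 2018);
- lumpability of Markov kernels (Kemeny and Snell, 1960);
- weak-dependence bounds in the style of Dobrushin (1968);
- the statistical query method (Kearns, 1998).

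## 6 Conclusion

Under overlap, mean embeddings reach beyond finite adjustment formulas. Two consecutive unconfounded variables are enough to replace a density weight by an iteration of regressions, while one is not. For a single treatment and at most two hidden confounders, this gives a complete classification.

Three questions remain open. With three or more confounders, (C) can fail although there is no obstruction, and we do not classify those graphs. We have not treated multiple treatments. Finally, we prove the lower bound for adaptive regression oracles only for the napkin graph, and do not claim it for every obstruction.

## Appendix A: Technical Details

For $S\subseteq V$, let $Q[S]$ be the expectation of $\prod_{v\in S}p_v$ over the hidden confounders. Then $Q[O]$ is the marginal density of $O$ whenever $O=\mathrm{An}(O)$. Also, $Q[D]$ evaluated at $x_A=a$ is the density of $D$ under the intervention. We use the following facts (Tian and Pearl, 2002).

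- **(Q1)** $Q[S]$ depends only on $S\cup\mathrm{pa}(S)$, and is the product of $Q[K]$ over the districts $K$ of $G[S]$. For unconfounded $v$, we have $Q[\{v\}]=p(x_v\mid x_{\mathrm{pa}(v)})$.
- **(Q2)** If $v\in S$ has no child in $S$, then $\int Q[S]\,d\nu_v=Q[S\setminus\{v\}]$.
- **(Q3)** Order $S$ topologically. If $Q[S]>0$, then each district $K$ of $G[S]$ satisfies $Q[K]=\prod_{v\in K}Q[S_{\le v}]/Q[S_{<v}]$.

In the lower bounds, a *sign* is a variable in $\{\pm1\}$, and densities are relative to the uniform measure. We attach independent hidden variables to bidirected edges. Each of these can be absorbed into a hidden confounder shared by the two endpoints.

### A.1 Consistency Results

**Lemma 6.** *Let $O$ be as in step 2, and let $\pi_j$ be the conditional law of $(e_j,\dots,e_k)$ under $Q[O\setminus F]$, given the other coordinates. From any starting values, the law produced by $\mathrm{Refresh}(1)$ is within total variation distance $s(t+1)^s(1-\kappa^{-2})^t$ of $\pi_1$.*

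*Proof.* Assume $E\ne\emptyset$. The children of a screened vertex lie in $H$, and an edge from a screened vertex into the core must be free. Thus all children of vertices in $E$ lie in $E\cup F$, and all children of a *confounded* vertex of $E$ lie in $E$.

Let $d_j$ be the largest total variation distance between the output of $\mathrm{Refresh}(j)$ and $\pi_j$. Then $d_{k+1}=0$.

Suppose $e_j$ is unconfounded. By (Q2), integrating out $e_k,\dots,e_{j+1}$ leaves $Q[O\setminus(F\cup\{e_{j+1},\dots,e_k\})]$. The vertex $e_j$ has no child in this set. By (Q1), its only factor is therefore $p(e_j\mid\mathrm{pa}(e_j))$. So $\pi_j$ is this conditional followed by $\pi_{j+1}$, and $d_j\le d_{j+1}$.

Suppose $e_j$ is confounded. By (Q1),

$$Q[O\setminus F]=p(x_O)\Big/\prod_{v\in F}p(x_v\mid x_{\mathrm{pa}(v)}),$$

and the denominator does not involve $e_j$. Hence the conditional of $e_j$ given all other coordinates is the observational conditional given $O\setminus\{e_j\}$.

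If the calls to $\mathrm{Refresh}(j+1)$ were exact, the loop would be a two-block Gibbs sampler for $\pi_j$. Its transition density on $e_j$ is at least $\kappa^{-2}$, so its error after $t$ rounds is at most $(1-\kappa^{-2})^t$ by Doeblin's bound. There are $t+1$ calls, so

$$d_j\le(1-\kappa^{-2})^t+(t+1)\,d_{j+1}.$$

This case occurs $s$ times, which gives the claim. ∎

**Proof of Theorem 1.** First suppose that $\mathrm{Refresh}(1)$ is exact.

By (Q1), the conditional of a vertex of $F$ given its predecessors is its $Q$-factor. Given $F$, step 1 therefore draws from $Q[\mathrm{An}(A)\setminus F]$. By (Q2), the marginal on $Z$ is $Q[Z_{\le A}]$.

In step 2, the density of $v$ given the earlier vertices of $Z$ is

$$\int p(x_v\mid x_O)\,\frac{Q[O\setminus F]}{Q[Z_{<v}]}\,d\nu_E=\frac{Q[Z_{\le v}]}{Q[Z_{<v}]}.$$

This is evaluated at $x_A=a'$ if $v\in K_A$, and at $x_A=a$ otherwise. The corresponding factors of the vertices before $A$ do not involve $x_A$. By (Q3) and (Q1), the joint density on $Z$ is

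$$Q[K_A]\big|_{x_A=a'}\;\cdot\;Q[Z\setminus K_A]\big|_{x_A=a}.$$

The treatment has no child in $K_A$. When $E$ and $F$ were set to be empty, this is the assumption made in that case. Otherwise $Z\subseteq B\cup D$, and it follows from (C).

Integrating over $a'$ thus replaces the first factor by $Q[K_A\setminus\{A\}]$, which does not involve $x_A$. The product becomes $Q[Z\setminus\{A\}]$ at $x_A=a$. No vertex of $H\setminus\{A\}$ has a child in $D$. So (Q2) shows that the marginal on $D$ is $Q[D]$ at $x_A=a$, whatever the value of $F$.

There are fewer than $n$ calls to $\mathrm{Refresh}(1)$, and Lemma 6 gives the error bound. The scheme has $O((t+1)^s)$ instructions, and $t=O(\log(1/\varepsilon))$ suffices. ∎

**Proof of Proposition 2.** We have

$$\hat f_0-\theta_\Pi=\sum_{j=1}^J\mathsf K_1\cdots\mathsf K_{j-1}\big(\hat f_{j-1}-\mathsf K_j\hat f_j\big).$$

Let $a\sim\nu_A$. The registers that are live before instruction $j$ come from at most $m$ instructions. Those from any one instruction have conditional density at most $\kappa^2$ given the past. Their joint density is thus at most $\kappa^{2m}$. By the Cauchy–Schwarz inequality, the $j$th term has $L^1(\nu_A)$ norm at most $\kappa^m\varepsilon_j$. ∎

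### A.2 Two Lemmas for the Lower Bounds

A function is *centered at $v$* if its uniform average over all coordinates of $v$ is zero, for every value of the other vertices.

**Lemma 7.** *Let $K$ be connected by bidirected edges. Let each vertex carry a finite vector of signs, nonempty for the vertices of $K$. There is $c_0>0$, depending only on the numbers of signs, with the following property.*

*Let $\Delta$ be a function of $K\cup\mathrm{pa}(K)$ with $|\Delta|\le c_0$, centered at every vertex of $K$ that has no child in $K$. Then some mechanisms on $K$ give $Q[K]=1+\Delta$. The function $\Delta$ may also depend on a parameter that is supplied to only one prescribed vertex of $K$.*

*Proof.* Expand $\Delta=\sum_{M\in\mathcal M}t_MM$, where $\mathcal M$ is the set of monomials that contain a sign of every childless vertex of $K$. Then $|t_M|\le c_0$.

For each $M$, designate one sign $\beta_v$ of each $v\in K$, chosen from $M$ if $v$ is childless. Every sign of the monomial $M\prod_v\beta_v$ is either an undesignated sign of $K$, or belongs to a vertex with a child in $K$. We can therefore write

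$$M=\prod_{v\in K}\beta_vR_v,$$

where $R_v$ is a product of undesignated signs of $v$ and signs of its parents.

Take a bidirected spanning tree of $K$, rooted at the prescribed vertex. Give each edge an independent uniform sign and an independent uniform index in $\mathcal M$. Give the root a private uniform index $M$, and a private sign with conditional mean $|\mathcal M|^{|K|}t_M$. This is possible for $c_0=|\mathcal M|^{-|K|}$. Let $\zeta_v$ be the product of the hidden signs that $v$ sees.

If all indices seen by $v$ equal some $M$, then $v$ draws its undesignated signs uniformly and sets $\beta_v=\zeta_vR_v$. Otherwise it draws all its signs uniformly.

The signs $\zeta_v$ on any proper subset of the tree are independent and uniform. If the indices are not all equal, some vertex does not use its $\zeta_v$, and the conditional density is $1$. If they all equal $M$, then $\prod_v\zeta_v$ is the private sign, and the conditional density is $1+|\mathcal M|^{|K|}t_MM$. This event has probability $|\mathcal M|^{-|K|}$. Averaging over the indices gives $1+\Delta$. Only the root uses the coefficients $t_M$. ∎

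The second lemma controls the value of a scheme uniformly in its length.

**Lemma 8.** *Let $p$ be a complex-valued function on a finite state space, with $|p-1|\le2^{-n}/3$. Run any scheme formally with the kernels $p(x)/p(x_T)$, where $p(x_T)$ is the average over the other coordinates. Then $|\theta_\Pi(a)|\le2$.*

*Proof.* It suffices to treat nonrandom schemes. Each kernel has total mass one and differs from the uniform density by at most $2^{-n}$. We prove, by induction on the number of instructions, that a function $\phi$ of $k$ registers has formal expectation at most $2^k\|\phi\|_\infty$ in modulus.

If $\phi$ involves no register created by the last instruction, that instruction can be deleted. Otherwise split its kernel into the uniform density and a remainder, and integrate. The uniform part gives a function of at most $k-1$ registers, with norm at most $\|\phi\|_\infty$. The remainder gives a function of at most $k-1+n$ registers, with norm at most $2^{-n}\|\phi\|_\infty$. By induction, each contributes at most $2^{k-1}\|\phi\|_\infty$. ∎

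### A.3 Proof of Theorem 3

We construct two families of models indexed by a small parameter $\gamma$. Their effects differ at first order in $\gamma$. The values of every scheme on them agree at first order, and Lemma 8 controls the remainder.

**Coordinates.** Let $K$ be an obstruction. Let $W$ be the possibly empty set of vertices of $K\setminus\{A\}$ that have no child in $K$. For each $w\in W$, choose a child $r_w$ of $w$ that is a parent of a vertex of $K$. Then $r_w\notin K$.

The treatment carries signs $(\sigma,\alpha)$, and we take $a=(1,1)$. Each $w\in W$ carries signs $(u_w,z_w,\eta_w)$. Every other vertex of $K$ carries one sign. The vertex $r_w$ receives a sign $\eta_w'$ with conditional density $1+\delta\eta_w\eta'_w$.

Let $k_0\leftrightarrow s_1\leftrightarrow\dots\leftrightarrow s_q$ be the path in Definition 3, where $k_0\in K$ and $s_q$ is a child of $A$. Each $s_i$ carries a sign $y_i$. Put $\chi=\prod_iy_i$.

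We transmit each $y_i$ to $Y$ along a directed path in $D$. Each step uses a new sign, which copies the preceding one with correlation $\delta$. Let $f(Y)$ be the product of the $q$ terminal signs, and let $\ell$ be the total number of steps. Then

$$\theta(a)=\delta^\ell\,\mathbb E[\chi^{(a)}].$$

**Functions on the obstruction.** For small $\epsilon>0$, define

$$e_w=1-\eta_w\eta'_w/\delta,\qquad \varphi_w=1-e_w+e_wu_w,\qquad \psi_w=\varphi_w+\epsilon\, e_wu_wz_w,$$

and

$$\begin{aligned}L&=1+\sigma\Big(\prod_{w\in W}\psi_w-\prod_{w\in W}\varphi_w\Big),\\ h&=\prod_{w\in W}\mathbf 1\{u_w=1\}\,(z_w-\epsilon),\\ \Gamma&=\sigma h\prod_{w\in W}(1+\epsilon e_wz_w).\end{aligned}$$

Empty products equal one. For each value of $\eta_w'$, the uniform averages over $\eta_w$ satisfy

$$\operatorname{avg}_{\eta_w}e_w=1,\qquad \operatorname{avg}_{\eta_w}\big[(1+\delta\eta_w\eta_w')\,e_w\big]=0. \tag{3}$$

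By the first identity, $\varphi_w$, $\psi_w$ and $(z_w-\epsilon)(1+\epsilon e_wz_w)$ are centered at $w$. Hence $L-1$ and $\Gamma$ are centered at $A$ and at each $w\in W$. These are exactly the childless vertices of $K$.

When $u_w=1$, we have $\varphi_w=1$ and $\psi_w=1+\epsilon e_wz_w$. It follows that

$$\Gamma=Lh\quad\text{whenever }\sigma=1. \tag{4}$$

The uniform mean of $h$ is $\bar h=(-\epsilon/2)^{|W|}\neq0$.

**The two models.** Put independent uniform signs on the edges $s_i\leftrightarrow s_{i+1}$. Let $y_i$ be the product of those incident to $s_i$, multiplied by the further factors specified below. Then $(y_i)$ is uniform subject to $\chi$ being the product of these factors.

*Model 1.* Put a uniform sign $b$ on $k_0\leftrightarrow s_1$. Use Lemma 7, with parameter $b$ at $k_0$, to give $K$ the kernel $L+\gamma b\Gamma$. Multiply $y_1$ by $b$. Multiply $y_q$ by $\alpha$ if $\sigma=1$, and by an independent uniform sign if $\sigma=-1$.

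*Model 2.* Give $K$ the kernel $L$. Multiply $y_q$ by $\alpha$ and by an independent sign with mean $\gamma\bar h$.

Under the intervention, $\chi=b$ in Model 1. The two effects are therefore

$$\theta_1(a)=0,\qquad\theta_2(a)=\gamma\,\delta^\ell\,\bar h. \tag{5}$$

Let $p_0$ be the product of $L$, of $\prod_w(1+\delta\eta_w\eta'_w)$, and of the copying densities in $D$. Averaging over $b$ and using (4), the observed densities are $p_0(1+\gamma S_i)$, where

$$S_1=\chi\,\alpha\,\mathbf 1\{\sigma=1\}\,h,\qquad S_2=\chi\,\alpha\,\bar h .$$

For fixed $\delta$, we have $L\to1$ as $\epsilon\to0$. Choose $\delta$, then $\epsilon$, then $\gamma_0$ small enough that the following hold. For real $|\gamma|\le\gamma_0$, both constructions are valid and have $\kappa$-overlap. For complex $|\gamma|\le\gamma_0$, both densities satisfy the hypothesis of Lemma 8.

**Schemes under $p_0$.** We claim that, under $p_0$, the pairs $(u_w,z_w)$ stored in distinct registers are independent and uniform.

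Consider an instruction with conditioning set $T$, and integrate $p_0$ over $\eta_w$ for each $w\in W\setminus T$. By the second identity in (3), this replaces both $(1+\delta\eta_w\eta_w')\varphi_w$ and $(1+\delta\eta_w\eta_w')\psi_w$ by $1$. The result does not involve $(u_w,z_w)$ for any $w\in W\setminus T$. Thus the newly drawn pairs are jointly uniform given the past, which proves the claim.

Moreover, $p_0$ factorizes over three groups of signs: those in $D$, the sign $\alpha$, and all the others. Every instruction respects this factorization, so the three groups are independent across all registers.

**Agreement at first order.** Fix a nonrandom scheme, and let $m_i(\gamma)$ be its value in Model $i$. Clearly $m_1(0)=m_2(0)$.

Let $x^j$ be the configuration formed by the inputs and outputs of instruction $j$. Let $\tilde x^j$ be obtained by executing that instruction a second time, into unused registers. Differentiating each conditional density gives

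$$m_i'(0)=\sum_j\mathbb E_0\Big[f\cdot\big(S_i(x^j)-S_i(\tilde x^j)\big)\Big],$$

where $f$ is evaluated at the output register.

Let $x$ be any of these configurations. If its $A$-register is not the initial one, its sign $\alpha$ is uniform and independent of the other factors. Then $\mathbb E_0[fS_i(x)]=0$ for both $i$. If its $A$-register is the initial one, then $\sigma=\alpha=1$. The claim and the independence of the groups give $\mathbb E_0[fS_i(x)]=\bar h\,\mathbb E_0[f\chi(x)]$ for both $i$. Hence $m_1'(0)=m_2'(0)$.

**Proof of (a).** By Lemma 8, each $m_i$ is analytic and bounded by $2$ on the disc $|\gamma|\le\gamma_0$. Cauchy's estimates give

$$|m_1(\gamma)-m_2(\gamma)|\le8(\gamma/\gamma_0)^2\qquad(0<\gamma\le\gamma_0/2).$$

This bound does not depend on the scheme, so it also holds for random schemes. Fix $\gamma$ so small that it is at most $|\theta_2(a)|/2$. By (5), every scheme has error at least $|\theta_2(a)|/4$ in one of the two models.

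The same proof applies if schemes may also fill a register with a uniformly random value. Such an instruction preserves Lemma 8, the claim and the factorization, and contributes nothing to the derivative.

**Proof of (b).** In both models, replace each state of each vertex by $N$ copies. Each mechanism chooses a copy uniformly, and children ignore which copy was chosen. This preserves $\kappa$-overlap. Rename the states of each vertex by a uniformly random permutation, conditioned on a fixed treatment name decoding to $a$.

Consider an algorithm that makes $J$ draws, and reveal the permutations only as names are used. Each drawn name is new with probability $1-O((J+1)/N)$. Given that it is new, it is uniform among the unused names, whatever its decoded value. If the algorithm introduces an unused name itself, the decoded value is within $O((J+1)/N)$ of uniform in total variation.

Up to total variation $O((J+1)^2/N)$, the names seen by the algorithm therefore carry no information about the model or the decoded values. After decoding, the algorithm is a random scheme with uniform draws, and it is the same scheme in both models.

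If $J\le c\sqrt N$ with $c$ small, part (a) shows that the mean of $f$ at the decoded output is wrong by a fixed constant in one model. The same then holds for some fixed permutations. Since $|f|\le1$, this bounds the total variation distance from below. ∎

### A.4 Proof of Theorem 4

**Part (a).** Theorem 1 shows that (C) implies embeddability. Theorem 3 shows that embeddability excludes an obstruction. It remains to find an obstruction when (C) fails, in which case $A$ is confounded.

Suppose first that the set $K$ of confounded core vertices is connected. Each $w\in K\setminus\{A\}$ has a path to $A$ within the core that uses no free edge. Either the next vertex on this path is confounded, or the one after it is. So $w$ has a child or a grandchild in $K$. Take a bidirected path that violates (C). Its last vertex in $B$ belongs to $K$, and the remaining vertices lie in $D$. Hence $K$ is an obstruction.

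Now suppose that there are at most two hidden confounders. A shortest path violating (C) has the form $A\leftrightarrow c$ or $A\leftrightarrow i\leftrightarrow c$. In the first case, or if $i\in D$, the set $\{A\}$ is an obstruction. Otherwise $i\in B$ is a child of both hidden confounders, and is adjacent to every other confounded vertex. The preceding case then applies.

**Part (b): identifiability.** The hedge theorem of Shpitser and Pearl (2006) implies the following. The effect is not identifiable if there are bidirected-connected sets $S'\subset S$, with $S'\subseteq D$ and $A\in S$, such that every vertex of $S\setminus S'$ has a child in $S$.

If $g=0$, one of three cases occurs, where $c$ is the relevant child of $A$.

- If $A\leftrightarrow c$, take $S'=\{c\}$ and $S=\{A,c\}$.
- If a bridge $i$ lies in $D$, take $S'=\{i,c\}$ and $S=\{A,i,c\}$.
- If a directed path from a bridge to $A$ has only confounded vertices, take $S'=\{c\}$ and let $S$ consist of $c$ and this path.

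If $g=\infty$, no bidirected path joins $A$ to a child. Theorem 1 then applies with $E=F=\emptyset$ and gives an exact finite scheme.

If $1\le g<\infty$, the confounded vertices form a single district $K$, and $Q[K]$ is identified by (Q3). Let $K'$ consist of $K\cap D$ and the vertices with a directed path to $A$ within $K$. This set is closed under taking parents in $K$, so $Q[K']$ is identified by (Q2).

The set $K'$ contains no bridge, so the district of $A$ in $G[K']$ contains no child of $A$. By (Q3) and (Q2), $Q[K'\setminus\{A\}]$ is identified. Multiplying by the factors of the unconfounded vertices and integrating out the vertices of $H\setminus\{A\}$ identifies $Q[D]$.

**Part (b): embeddability.** A bridge in $H$ belongs to the core exactly when it has a path to $A$ without two consecutive unconfounded vertices. Thus (C) holds exactly when $g\ge2$, and part (a) applies.

**Part (b): finite schemes.** It remains to exclude an exact finite scheme when $2\le g<\infty$. Take a bridge $i$ with $A\leftrightarrow i\leftrightarrow c$, a directed path $i=v_0\to\dots\to v_k\to A$, and a directed path from $c$ to $Y$. Let $A$ take two values $a,\bar a$. Let the other vertices on these paths be signs, and let all remaining vertices be constant. Put $f(y)=y$.

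Put a uniform bit $U\in\{0,1\}$ on $i\leftrightarrow c$, and a uniform sign $U'$ on $i\leftrightarrow A$. We define two *formal* models, in which one mechanism takes negative values.

- If $U=1$, set $v_0=U'$. Otherwise let $v_0$ be uniform.
- Each of $v_1,\dots,v_k$, and each vertex after $c$, copies its predecessor on the path with correlation $1/2$.
- The value $a$ has weight $U'v_k$, and the value $\bar a$ has weight $1-U'v_k$.
- The sign $c$ is uniform unless $A=a$ and $U=0$. In that case its mean is $1/2$ in the first model and $-1/2$ in the second.

The two effects differ, since $U=0$ has probability $1/2$ under the intervention.

On the other hand, the observational weight of $\{A=a,\,U=0\}$ vanishes on averaging over $U'$. So the two observed weight functions coincide. They equal the product of the laws of two independent stationary sign chains, multiplied by $v_0v_k/2$ when $A=a$, and by $1-v_0v_k/2$ when $A=\bar a$.

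No marginal of this function vanishes. This is clear unless the marginal fixes $A=a$. In that case it is a positive multiple of the conditional mean of $v_0v_k$, given the fixed coordinates of the first chain. This mean is $2^{-k}$ if none is fixed. Otherwise it is $2^{-j}2^{-(k-j')}v_jv_{j'}$, where $j$ and $j'$ are the first and last fixed indices. Every scheme therefore has a well-defined formal value, which is the same in both models.

Now replace each mechanism by $\lambda$ times itself plus $1-\lambda$ times the uniform law. For small $\lambda>0$, these are genuine models with overlap. Both $\theta(a)$ and $\theta_\Pi(a)$ are rational functions of $\lambda$. If $\Pi$ were exact, they would agree on an interval, and hence at $\lambda=1$, in both models. This contradicts the difference between the effects. ∎

### A.5 Proof of Theorem 5

**A small model.** Let $C$ carry signs $(z,\eta)$. Let $M$, $A$ and $Y$ carry signs $\eta'$, $\sigma$ and $y$. Put $\mu=\eta\eta'$, and give $M$ the conditional density $1+\delta\mu$. Define

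$$L=1+\delta\sigma z(\delta-\mu),\qquad \Gamma_0=-2\delta^2\sigma\mu,\qquad\Gamma_1=2\delta\sigma z,$$

and set $\lambda_0=0$ and $\lambda_1=2\delta^3$.

On $C\leftrightarrow Y$, put a uniform index $j\in\{0,1\}$ and a sign $b$ with conditional mean $\lambda_j$. Set $y=b\sigma^j$. For small $\delta$, Lemma 7 gives $\{C,A\}$ the kernel

$$1+\frac{L-1+b\Gamma_j}{1+b\lambda_j},$$

because the numerator is centered at $C$ and at $A$. Summing over $(j,b)$, we get

$$Q[\{C,A,Y\}]=L+\frac y2\big(\Gamma_0+\sigma\lambda_1+\sigma\Gamma_1\big)=L\,(1+\delta yz).$$

Since $(1+\delta\mu)(\delta-\mu)=-(1-\delta^2)\mu$, the observed density is $p_0\Lambda$, where

$$p_0=1+\delta yz,\qquad\Lambda=1+\delta\mu-\delta(1-\delta^2)\,\sigma z\mu .$$

The causal effect is $\mathbb E[b\sigma^j]=\delta^3\sigma$. Choose $\delta$ so that the model has $\kappa$-overlap and $\Lambda\ge1/2$.

**Encoding three signs.** For $v\in\{C,M,A\}$, draw an independent uniform table $\rho_v:[N]\to\{\pm1\}$. Replace the corresponding sign $\eta$, $\eta'$ or $\sigma$ by a pair $(\ell_v,\xi_v)$. Here $\ell_v$ is uniform on $[N]$, and the original sign equals $\xi_v\rho_v(\ell_v)$. Children decode the pair.

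The density remains $p_0\Lambda$, and $p_0$ does not depend on the tables. For a fixed treatment value $a$, the effect is $\pm\delta^3$ with equal probabilities.

**Answering queries without the tables.** Write $\mathbb E_0$ for expectation under $p_0$. Fix a query $(T,\phi)$ and a value $x_T$. Let $\Lambda_T$ be the sum of those terms of $\Lambda$ that involve only vertices of $T$.

At most two terms remain. Each contains a factor $\rho_v(\ell_v)$ with $v\notin T$. Under $p_0$, the label $\ell_v$ is uniform and independent of all other coordinates. Given the other tables, the conditional mean of $\phi$ times such a term is therefore

$$\frac1N\sum_{\ell=1}^N\rho_v(\ell)\,c_\ell\qquad\text{with fixed }|c_\ell|\le1.$$

Apply Hoeffding's inequality to $\phi$ and to the constant function. Except with probability $8e^{-Nr^2/2}$,

$$\big|\mathbb E_0[\phi\Lambda\mid x_T]-\Lambda_T\,\mathbb E_0[\phi\mid x_T]\big|\le2r,\qquad \big|\mathbb E_0[\Lambda\mid x_T]-\Lambda_T\big|\le2r .$$

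The true regression is $\mathbb E_0[\phi\Lambda\mid x_T]/\mathbb E_0[\Lambda\mid x_T]$. Since $\Lambda\ge1/2$, it lies within $8r$ of $\mathbb E_0[\phi\mid x_T]$.

Take $r=N^{-1/5}/8$. Let the oracle return $\mathbb E_0[\phi\mid V_T=\cdot\,]$ whenever this is a valid answer, and the true regression otherwise.

Consider the run of the procedure in which every answer comes from $p_0$. Its queries and its output are independent of the tables. There are at most $32N^3$ values of $x_T$, so this run coincides with the actual one except with probability

$$256\,N^3\exp\!\big(\sqrt N-N^{3/5}/128\big)=o(1).$$

An output that is independent of the tables misses the effect by at least $\delta^3$ with probability at least $1/2$. For large $N$, some fixed choice of tables therefore gives an error of at least $\delta^3$ with probability at least $1/3$. ∎
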